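# An Elementary Proof of the Nyström Bound for Fast MUSIC

Claude

*Autonomous unpublished manuscript*

**Abstract**—Fast MUSIC estimates angles of arrival from $p$ uniformly sampled, distinct columns of an $M\times M$ covariance matrix. The main theorem of Li, Wang, Zhang, Cao and Zhao bounds the resulting pseudo-spectrum from below. It holds with probability at least $1-\delta$ when $p\ge 4.5\mu K\log(K/\delta)$, where $K$ and $\mu$ are the dimension and the coherence of the signal subspace. Their proof imports its probabilistic step from the theory of matrix concentration. We prove the whole theorem, including that step, in about one page, using the spectral theorem, one calculus inequality and an induction over the sampled columns. The proof needs no Lieb concavity, Golden–Thompson inequality, exchangeable pairs or reduction to independent samples, and it allows the constant $4$ in place of $4.5$. Under the same hypotheses, a short addition gives lower and upper bounds for the rank-restricted algorithm.

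**Index Terms**—Fast MUSIC, Nyström method, sampling without replacement, trace inequality, massive MIMO radar.

## I. INTRODUCTION

A radar with many antennas can separate closely spaced targets with the MUSIC algorithm [2]. For $M$ antennas, the standard implementation diagonalizes an $M\times M$ covariance matrix in $\mathcal O(M^3)$ time, which is an obstacle to real-time automotive sensing. Li, Wang, Zhang, Cao and Zhao [1] lower this cost to $\mathcal O(Mp^2)$ with a Nyström approximation built from $p$ random columns. Their main guarantee [1, Theorem 1] limits how far this approximation can lower the pseudo-spectrum, and it is the subject of this paper. Theorems 2 and 3 of [1] concern a second algorithm, based on Gaussian power iteration, and are not treated here.

The proof in [1] has a deterministic part, of the kind used for randomized range finders [3], [4], and a probabilistic part. The latter says that random rows of an incoherent matrix with orthonormal columns form a matrix whose least singular value is not too small. This is the hard part, and [1, Lemma 2] quotes it without proof. Its standard proof for distinct samples, due to Tropp [5, Theorem 2.2 and Lemma 3.4] and applied to the Nyström method by Gittens [6], has to overcome two obstacles.

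- *The summands do not commute.* The usual remedy is Lieb's concavity theorem, as in [7], or the Golden–Thompson inequality, as in Ahlswede and Winter [8].
- *The samples are dependent.* The usual remedy is Hoeffding's comparison with independent samples. Its matrix form, due to Gross and Nesme [9], uses a coupling and the convexity of the trace exponential.

Mackey, Jordan, Chen, Farrell and Tropp [10] developed an approach to matrix concentration that avoids these tools. It requires an exchangeable pair, a bound on its conditional variance, a mean value trace inequality, and the solution of a differential inequality for the moment generating function.

This paper makes the following contributions.

- We handle noncommutativity by summing the scalar inequality
$$e^{-x}(4+x-x^2)\le 4-3x+x^2$$
over pairs of eigenvalues.
- We handle dependence inside the induction over the samples, using only the fact that $e^{-x}$ is decreasing. Together with a few lines of linear algebra, this proves [1, Theorem 1] in full.
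- That theorem concerns the whole range of the Nyström approximation, whereas Algorithm 1 of [1] keeps only $K$ eigenvectors. Under the same hypotheses, we show that this truncation costs nothing in the bound. We also prove an upper bound for the truncated algorithm, of the kind that [1, Section V-A] leaves to future work.

Several ideas are borrowed. Tracking a trace exponential one sample at a time comes from [8]. Summing a scalar inequality against eigenvector overlaps is the classical proof of the generalized Klein inequality. That inequality is used for matrix concentration in [10, Proposition 3.5], the closest precedent for our Lemma 1. The treatment of dependence is an instance of Chebyshev's association inequality. The test vector in Appendix B is that of [1, Lemma 5]. Our own part is the scalar inequality above, the direct induction, and the truncation argument. The smaller constant is not new, since [6, Lemma 1] already gives $32/9$ in the sampling step.

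Sections II–IV give the notation, the model and the approximation. Section V states the bounds, and Section VI concludes. The proofs are in the Appendix.

## II. NOTATION

Matrices are complex, $\|\cdot\|_2$ is the Euclidean or spectral norm, and $\dagger$ denotes the Moore–Penrose inverse. We write $\mathbf A\preceq\mathbf B$ when $\mathbf B-\mathbf A$ is positive semi-definite. Logarithms are natural. Table I lists the main symbols.

**TABLE I. Main symbols.**

| Symbol | Meaning |
|---|---|
| $M$ | number of antennas |
| $K$ | number of targets, $1\le K<M$ |
| $p$ | number of sampled columns, $K\le p\le M$ |
| $\mathbf S$ | $M\times M$ positive semi-definite matrix |
| $\sigma_1\ge\dots\ge\sigma_M$ | eigenvalues of $\mathbf S$, with $\sigma_K>0$ |

Fix an $M\times K$ matrix $\mathbf U_K$ of orthonormal eigenvectors for $\sigma_1,\dots,\sigma_K$. Put $\mathbf\Sigma_K=\operatorname{diag}(\sigma_1,\dots,\sigma_K)$ and $\mathbf S_K=\mathbf U_K\mathbf\Sigma_K\mathbf U_K^H$, so that
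$$\mathbf 0\preceq\mathbf S-\mathbf S_K\preceq\sigma_{K+1}\mathbf I .$$
If $\mathbf v_1^H,\dots,\mathbf v_M^H$ are the rows of $\mathbf U_K$, its coherence is
$$\mu=\mu(\mathbf U_K)=\frac MK\max_i\|\mathbf v_i\|_2^2\ \ge 1. \tag{1}$$

## III. SYSTEM MODEL

The array records an $M\times N$ signal matrix $\mathbf Y$ and forms $\mathbf S=\frac1N\mathbf Y\mathbf Y^H$. Each angle $\theta$ has a steering vector $\mathbf a(\theta)\in\mathbb C^M$. MUSIC locates the targets at the peaks of
$$P_{\rm music}(\theta)=\big\|(\mathbf I-\mathbf U_K\mathbf U_K^H)\mathbf a(\theta)\big\|_2^{-2}. \tag{2}$$
This is the inverse squared distance from $\mathbf a(\theta)$ to the signal subspace. We use no property of the waveform, the noise or the steering vectors. The matrix $\mathbf S$ is fixed, and all probabilities refer to the choice of columns.

## IV. LOW-RANK APPROXIMATION

Choose a uniformly random $p$-element set $\mathcal I\subseteq\{1,\dots,M\}$, and let $\mathbf\Pi$ consist of the corresponding columns of $\mathbf I_M$. This is the sampling model of [1]. There $\mathbf\Pi$ carries a factor $\sqrt{M/p}$, which cancels in the approximation, and the identity in [1, Lemma 1] holds precisely when the indices are distinct.

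With $\mathbf C=\mathbf S\mathbf\Pi$ and $\mathbf W=\mathbf\Pi^H\mathbf S\mathbf\Pi$, the Nyström approximation is $\tilde{\mathbf S}=\mathbf C\mathbf W^\dagger\mathbf C^H$. As in [6], put $\mathbf R=\mathbf S^{1/2}\mathbf\Pi$ and write
$$\tilde{\mathbf S}=\mathbf S^{1/2}\big[\mathbf R(\mathbf R^H\mathbf R)^\dagger\mathbf R^H\big]\mathbf S^{1/2}.$$
The bracket is the orthogonal projector onto the range of $\mathbf R$. Therefore
$$\tilde{\mathbf S}\mathbf\Pi=\mathbf S\mathbf\Pi,\qquad \mathbf 0\preceq\tilde{\mathbf S}\preceq\mathbf S. \tag{3}$$

Let $\tilde{\mathbf U}$ be an orthonormal basis of the range of $\tilde{\mathbf S}$. Let $\tilde{\mathbf U}_K$ hold orthonormal eigenvectors for the $K$ largest eigenvalues of $\tilde{\mathbf S}$. Replacing $\mathbf U_K$ in (2) by $\tilde{\mathbf U}$ defines $\tilde P_{\rm music}$, the pseudo-spectrum in [1, Theorem 1]. Replacing it by $\tilde{\mathbf U}_K$ defines $\hat P_{\rm music}$, the output of [1, Algorithm 1].

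## V. PERFORMANCE BOUNDS FOR FAST MUSIC

### A. Overview

All the bounds involve the quantity
$$\varepsilon=2\sqrt{\frac Mp}\,\frac{\sigma_{K+1}}{\sigma_K},$$
and all of them hold on the single event
$$\mathbf G:=\mathbf U_K^H\mathbf\Pi\mathbf\Pi^H\mathbf U_K=\sum_{i\in\mathcal I}\mathbf v_i\mathbf v_i^H\ \succeq\ \frac{p}{4M}\,\mathbf I. \tag{4}$$
This event is likely because each new sample shrinks an expected trace exponential by a fixed factor. When it occurs, the signal component of any vector equals $\mathbf S_K\mathbf y$ for a short vector $\mathbf y$ supported on $\mathcal I$. The nearby vector $\mathbf S\mathbf y$ then lies in the range of $\tilde{\mathbf S}$.

### B. Lower Bound for Nyström

**Theorem 1** ([1, Theorem 1], with $4$ in place of $4.5$). *In the setting of Sections II–IV, let $\delta\in(0,1)$ and*
$$p\ge4\,\mu(\mathbf U_K)\,K\log\frac K\delta .$$
*With probability at least $1-\delta$, every $\mathbf a\in\mathbb C^M$ satisfies*
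$$\|(\mathbf I-\tilde{\mathbf U}\tilde{\mathbf U}^H)\mathbf a\|_2\le\|(\mathbf I-\mathbf U_K\mathbf U_K^H)\mathbf a\|_2+\varepsilon\|\mathbf U_K^H\mathbf a\|_2. \tag{5}$$
*In particular, simultaneously for all $\theta$ at which $P_{\rm music}(\theta)$ is finite,*
$$\sqrt{\frac{P_{\rm music}(\theta)}{\tilde P_{\rm music}(\theta)}}\le1+2\sqrt{\frac Mp}\,\frac{\sigma_{K+1}}{\sigma_K}\,\frac{\|\mathbf U_K^H\mathbf a(\theta)\|_2}{\|(\mathbf I-\mathbf U_K\mathbf U_K^H)\mathbf a(\theta)\|_2}. \tag{6}$$

The form (5) also covers the angles at which the denominator in (6) vanishes.

### C. Lower and Upper Bounds under Rank Restriction

**Theorem 2.** *Under the hypotheses of Theorem 1, with probability at least $1-\delta$, simultaneously for all $\theta$ at which $P_{\rm music}(\theta)$ is finite,*
$$1-\frac{\varepsilon\,\|\mathbf a(\theta)\|_2}{\|(\mathbf I-\mathbf U_K\mathbf U_K^H)\mathbf a(\theta)\|_2}\ \le\ \sqrt{\frac{P_{\rm music}(\theta)}{\hat P_{\rm music}(\theta)}}\ \le\ 1+\frac{\varepsilon\,\|\mathbf U_K^H\mathbf a(\theta)\|_2}{\|(\mathbf I-\mathbf U_K\mathbf U_K^H)\mathbf a(\theta)\|_2}.$$

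Wherever the left side is positive, it bounds $\hat P_{\rm music}(\theta)$ from above and so limits the height of a false peak. It has the same form as the bound for power iteration in [1, Theorem 3]. Theorem 2 is not used in the proof of Theorem 1.

## VI. CONCLUSION

We proved the Nyström guarantee for fast MUSIC without importing a concentration theorem. A comparison between two quadratic polynomials controls the effect of one sample, and a direct induction handles $p$ distinct samples. The event that gives this guarantee also gives two-sided bounds for the rank-restricted algorithm.

## APPENDIX

### A. Analysis of Uniform Sampling

**Lemma 1.** *Let $\mathbf A$ and $\mathbf D$ be Hermitian matrices of the same size, with $\mathbf 0\preceq\mathbf D\preceq\mathbf I$. Then*
$$\operatorname{tr}e^{-(\mathbf A+\mathbf D)}\le\operatorname{tr}e^{-\mathbf A}-\tfrac12\operatorname{tr}\big[e^{-\mathbf A}\mathbf D\big].$$

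*Proof.* Let $f(x)=4+x-x^2$ and $g(x)=4-3x+x^2$. The function $g(x)-e^{-x}f(x)$ and its derivative vanish at $0$. Its second derivative is
$$2-(5x-x^2)e^{-x}\ge2-5xe^{-x}\ge 2-5/e>0 .$$
Hence $e^{-x}f(x)\le g(x)$ for all real $x$.

Take orthonormal eigenbases $\{\mathbf x_i\}$ of $\mathbf A$ and $\{\mathbf y_j\}$ of $\mathbf B=\mathbf A+\mathbf D$, with eigenvalues $\alpha_i$ and $\beta_j$. Put $w_{ij}=|\mathbf x_i^H\mathbf y_j|^2$. For a quadratic polynomial $q$ and a Hermitian matrix $\mathbf H$, the number $\mathbf x^Hq(\mathbf H)\mathbf x$ depends only on $\mathbf x$ and $\mathbf H\mathbf x$, because $\mathbf x^H\mathbf H^2\mathbf x=\|\mathbf H\mathbf x\|_2^2$. Since $\mathbf D\mathbf x_i=(\mathbf B-\alpha_i\mathbf I)\mathbf x_i$ and $\mathbf D\mathbf y_j=(\beta_j\mathbf I-\mathbf A)\mathbf y_j$, we get
$$\mathbf x_i^Hg(\mathbf D)\mathbf x_i=\sum_jw_{ij}\,g(\beta_j-\alpha_i),\qquad \mathbf y_j^Hf(\mathbf D)\mathbf y_j=\sum_iw_{ij}\,f(\beta_j-\alpha_i).$$
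The eigenvalues of $\mathbf D$ lie in $[0,1]$, where $f(x)\ge4$ and $g(x)\le4-2x$. Thus
$$\begin{aligned}
4\operatorname{tr}e^{-\mathbf B}&\le\operatorname{tr}\big[e^{-\mathbf B}f(\mathbf D)\big]=\sum_{i,j}w_{ij}\,e^{-\beta_j}f(\beta_j-\alpha_i)\\
&\le\sum_{i,j}w_{ij}\,e^{-\alpha_i}g(\beta_j-\alpha_i)=\operatorname{tr}\big[e^{-\mathbf A}g(\mathbf D)\big]\le\operatorname{tr}\big[e^{-\mathbf A}(4\mathbf I-2\mathbf D)\big].\qquad\square
\end{aligned}$$

**Lemma 2.** *The event (4) fails with probability at most $Ke^{-p/(4\mu K)}$.*

*Proof.* Put $n=\mu K\ge1$ and $\mathbf D_i=\frac Mn\mathbf v_i\mathbf v_i^H$. By (1) and $\mathbf U_K^H\mathbf U_K=\mathbf I$, we have $\mathbf 0\preceq\mathbf D_i\preceq\mathbf I$ and $\sum_{i=1}^M\mathbf D_i=\frac Mn\mathbf I$. Draw the elements of $\mathcal I$ one at a time. Let $\mathbf A_t$ be the sum of the $\mathbf D_i$ over the first $t$ draws, and put $\Phi_t=\mathbb E\operatorname{tr}e^{-\mathbf A_t}$. Then $\Phi_0=K$ and $\mathbb E\mathbf A_t=\frac tn\mathbf I$.

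As $e^{-x}$ is decreasing, $(x-\frac tn)e^{-x}\le(x-\frac tn)e^{-t/n}$ for all real $x$. Sum this over the eigenvalues of $\mathbf A_t$ and take expectations. The right side becomes zero, so
$$\mathbb E\operatorname{tr}\big[e^{-\mathbf A_t}\mathbf A_t\big]\le\frac tn\,\Phi_t. \tag{7}$$
Given the first $t<p$ draws, the next summand has mean $\frac1{M-t}\big(\frac Mn\mathbf I-\mathbf A_t\big)$. Lemma 1 and (7) therefore give
$$\Phi_{t+1}\le\Phi_t-\frac1{2(M-t)}\Big(\frac Mn-\frac tn\Big)\Phi_t=\Big(1-\frac1{2n}\Big)\Phi_t .$$
Hence $\Phi_p\le Ke^{-p/(2n)}$. If (4) fails, then $\mathbf A_p=\frac Mn\mathbf G$ has an eigenvalue below $p/(4n)$, and so $\operatorname{tr}e^{-\mathbf A_p}>e^{-p/(4n)}$. By Markov's inequality, this has probability at most $e^{p/(4n)}\Phi_p\le Ke^{-p/(4n)}$. $\square$

### B. Proof of Theorem 1

By Lemma 2 and the hypothesis on $p$, the event (4) has probability at least $1-\delta$. Assume that it holds. For any $\mathbf a$, set
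$$\mathbf z=\mathbf\Sigma_K^{-1}\mathbf U_K^H\mathbf a,\qquad\mathbf y=\mathbf\Pi\mathbf\Pi^H\mathbf U_K\mathbf G^{-1}\mathbf z .$$
Then $\mathbf U_K^H\mathbf y=\mathbf z$ and $\|\mathbf y\|_2^2=\mathbf z^H\mathbf G^{-1}\mathbf z\le\frac{4M}p\|\mathbf z\|_2^2$. Consequently
$$\mathbf S_K\mathbf y=\mathbf U_K\mathbf U_K^H\mathbf a,\qquad\sigma_{K+1}\|\mathbf y\|_2\le\varepsilon\|\mathbf U_K^H\mathbf a\|_2. \tag{8}$$
By (3), $\mathbf S\mathbf y=\tilde{\mathbf S}\mathbf y$ lies in the range of $\tilde{\mathbf U}$. Hence
$$\|(\mathbf I-\tilde{\mathbf U}\tilde{\mathbf U}^H)\mathbf a\|_2\le\|\mathbf a-\mathbf S\mathbf y\|_2\le\|\mathbf a-\mathbf S_K\mathbf y\|_2+\sigma_{K+1}\|\mathbf y\|_2 .$$
Substituting (8) gives (5). Dividing by $\|(\mathbf I-\mathbf U_K\mathbf U_K^H)\mathbf a\|_2$, with $\mathbf a=\mathbf a(\theta)$, gives (6). $\square$

### C. Proof of Theorem 2

Assume (4) again, and define $\mathbf y$ from $\mathbf a$ as above. Put $\tilde{\mathbf S}_K=\tilde{\mathbf U}_K\tilde{\mathbf U}_K^H\tilde{\mathbf S}$. By (3) and the min–max principle, the $(K+1)$-th eigenvalue of $\tilde{\mathbf S}$ is at most $\sigma_{K+1}$. So both $\tilde{\mathbf S}-\tilde{\mathbf S}_K$ and $\mathbf S-\mathbf S_K$ lie between $\mathbf 0$ and $\sigma_{K+1}\mathbf I$, and their difference has norm at most $\sigma_{K+1}$. Since $\tilde{\mathbf S}\mathbf y=\mathbf S\mathbf y$,
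$$\|\mathbf S_K\mathbf y-\tilde{\mathbf S}_K\mathbf y\|_2=\big\|\big[(\tilde{\mathbf S}-\tilde{\mathbf S}_K)-(\mathbf S-\mathbf S_K)\big]\mathbf y\big\|_2\le\sigma_{K+1}\|\mathbf y\|_2 .$$
The vector $\tilde{\mathbf S}_K\mathbf y$ lies in the range of $\tilde{\mathbf U}_K$. By (8), every $\mathbf a$ therefore satisfies
$$\|(\mathbf I-\tilde{\mathbf U}_K\tilde{\mathbf U}_K^H)\mathbf a\|_2\le\|\mathbf a-\tilde{\mathbf S}_K\mathbf y\|_2\le\|(\mathbf I-\mathbf U_K\mathbf U_K^H)\mathbf a\|_2+\varepsilon\|\mathbf U_K^H\mathbf a\|_2. \tag{9}$$

For the other direction, apply (9) to vectors in the range of $\mathbf U_K$ to get $\|(\mathbf I-\tilde{\mathbf U}_K\tilde{\mathbf U}_K^H)\mathbf U_K\|_2\le\varepsilon$. The matrix $\mathbf F=\tilde{\mathbf U}_K^H\mathbf U_K$ is square, so $\mathbf F\mathbf F^H$ and $\mathbf F^H\mathbf F$ have the same eigenvalues. Thus
$$\|(\mathbf I-\mathbf U_K\mathbf U_K^H)\tilde{\mathbf U}_K\|_2^2=\|\mathbf I-\mathbf F\mathbf F^H\|_2=\|\mathbf I-\mathbf F^H\mathbf F\|_2=\|(\mathbf I-\tilde{\mathbf U}_K\tilde{\mathbf U}_K^H)\mathbf U_K\|_2^2\le\varepsilon^2 .$$
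Splitting $\mathbf a$ into $\tilde{\mathbf U}_K\tilde{\mathbf U}_K^H\mathbf a$ and $(\mathbf I-\tilde{\mathbf U}_K\tilde{\mathbf U}_K^H)\mathbf a$ now yields
$$\|(\mathbf I-\mathbf U_K\mathbf U_K^H)\mathbf a\|_2\le\varepsilon\|\mathbf a\|_2+\|(\mathbf I-\tilde{\mathbf U}_K\tilde{\mathbf U}_K^H)\mathbf a\|_2. \tag{10}$$
Take $\mathbf a=\mathbf a(\theta)$ and divide (9) and (10) by $\|(\mathbf I-\mathbf U_K\mathbf U_K^H)\mathbf a\|_2$ to obtain the two inequalities. $\square$
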